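# TWO-STAGE ROBUST OPTIMIZATION WITH STATE-SPACE REPRESENTABLE UNCERTAINTY: THE TRACTABLE RECOURSE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux showed that two-stage robust problems with uncertain right-hand side are polynomially solvable when the scenarios are the paths of a sequential graph and the convex recourse cost is separable over the periods. We add an arbitrary linear system of recourse constraints, with separable convex piecewise quadratic costs, assumed solvable in every scenario. We then determine for which constraint matrices tractability survives. The answer involves two parameters of the matrices, the *coupling width* and the *reach*. If both are bounded, an additive error $\varepsilon$ is attained in time polynomial in the input size and $\log(1/\varepsilon)$. If the width is bounded, it is attained in time polynomial in the input size and $LR/\varepsilon$, where $R$ and $L$ bound the recourse variables and their marginal costs. Unless FPT = W[1], each condition is also necessary for the corresponding running time, for every recursively enumerable class of rational matrices. As an application, Minoux's power production problem with a fixed number of lossless storage units and integer market prices is solved exactly, in time polynomial in the input size and the largest price.

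**Keywords.** Robust optimization, Min-Max optimization, branch-width, parameterized complexity.

**Mathematics Subject Classification.** 90C47, 90C27, 90C60, 05B35.

## 1. INTRODUCTION

This paper deals with two-stage robust optimization problems having the following two features.

- (i) The uncertain right-hand side $b\in\mathbb R^m$ ranges over a *state-space representable* set $\mathcal B$, in the sense of Minoux [18]. A directed graph $G=[V,U]$ is given, with layers $V_1,\dots,V_m$, arcs between consecutive layers, and a value at each node. The scenarios are the sequences of values along the paths from $V_1$ to $V_m$. We call the indices $i\in[m]=\{1,\dots,m\}$ *periods*.
- (ii) A decision $x$ in a polytope $X$ is taken first. Once $b$ is known, the imbalance $y=g(x)-b$ has to be paid for.

The model studied here is

$$
(P)\qquad \min_{x\in X}\ F(x)=f(x)+\max_{b\in\mathcal B}\Psi(g(x)-b),
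$$

$$
\Psi(y)=\sum_{i=1}^m\psi_i(y_i)+\Phi(y),\qquad 
\Phi(y)=\min\Big\{\sum_{j=1}^p\varphi_j(w_j):\ Ww=Ay\Big\}. \tag{1.1}
$$

The main result of [18] is the polynomial solvability of $(P)$, for convex data, when the term $\Phi$ is absent. In that case no corrective action can involve two periods, so storage, backlogging and shared reserves are excluded. With arbitrary matrices $A$ and $W$, on the other hand, (1.1) covers general linear recourse, for which two-stage robust optimization is strongly NP-hard [17].

We locate the boundary between these extremes. Call $(A,W)$ the *structure* of the problem. Fix a class $\mathcal C$ of rational structures, and let the graph and the costs be arbitrary, subject to the standing assumptions of Section 3.1. In particular, the $\varphi_j$ are convex piecewise quadratic, and the recourse problem always has an optimal solution bounded by $R$, with marginal costs bounded by $L$. We attach to each structure two integers, its coupling width $\omega$ and its reach $\rho$, and prove the following.

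- (a) $(P)$ can be solved to additive error $\varepsilon$ in time polynomial in its size and $\log(1/\varepsilon)$ if and only if $\omega$ and $\rho$ are bounded on $\mathcal C$.
- (b) $(P)$ can be solved to additive error $\varepsilon$ in time polynomial in its size and $LR/\varepsilon$ if and only if $\omega$ is bounded on $\mathcal C$. This equivalence also holds when all data are piecewise affine.

The "if" parts are unconditional. The "only if" parts assume that $\mathcal C$ is recursively enumerable and that FPT $\ne$ W[1]. The problem of [18] has $\omega\le2$ and $\rho=1$, so it falls under (a). Neither statement assumes sparsity, a sign pattern or good conditioning of the matrices.

Section 2 reviews earlier work and states the published results that we use. Section 3 defines the two parameters and gives the algorithms, including an exact one for totally unimodular structures. Section 4 proves the converses. Section 5 applies the results to power production with storage.

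## 2. KNOWN SOLVABLE CASES AND RELATED RESULTS

### 2.1. Robust problems solved by dynamic programming

In [18], the worst scenario for a given $x$ is found as a longest path in $G$. It yields a subgradient of $F$, and the ellipsoid method completes the solution. We keep this outer scheme.

Dynamic programming has also been applied to particular models that couple the periods. Bienstock and Özbay [3] treat inventory problems. Agra, Santos, Nace and Poss [1] treat lot-sizing and related problems under budgeted uncertainty, and derive approximation schemes. Halman and Nannicini [12] give approximation schemes for several multistage problems under budgeted uncertainty. Poss, Kurtz, Goerigk and Henke [24] classify robust linear problems according to the type of the sets involved, without restricting the matrices. None of these works characterizes the tractable recourse matrices, and we know of no earlier such characterization.

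### 2.2. Width parameters

Cunningham and Geelen [6] use the branch-width of the constraint matrix in integer programming. Bienstock and Muñoz [2] combine treewidth with discretization, and Faenza, Muñoz and Pokutta [8] study the limits of that approach. Our algorithms belong to this line of work.

The form of our converses follows Grohe's theorem on constraint satisfaction [10] and its extension to valued constraints [5]. Those proofs use the excluded grid theorem and the freedom to put an arbitrary function on each edge. Here the matrices may be dense, and the recourse links the periods only through convex functions of prescribed linear forms. We use linear algebra to separate these interactions, and no grid theorem is needed.

### 2.3. Results used in the sequel

A *connectivity function* $\mu$ on a finite set is an integer-valued symmetric submodular function with $\mu(\emptyset)=0$. Consider a rooted binary tree whose leaves are the elements of the set, and let $S_u$ be the set of leaves below node $u$. The *branch-width* of $\mu$ is the minimum of $\max_u\mu(S_u)$ over these trees.

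For a family $E$ of vectors, $\lambda(Z)=\dim(\operatorname{span}Z\cap\operatorname{span}(E\setminus Z))$ is a connectivity function. It does not increase when vectors are deleted or *contracted*, contraction meaning passage to the quotient by their span. The matroid of $E$ is *connected* if $\lambda(Z)>0$ for all $\emptyset\ne Z\subsetneq E$.

- **(T1)** Submodular functions can be minimized in polynomial time, and separation is polynomially equivalent to optimization over rational polyhedra [11]. Rational convex quadratic programs can be solved exactly in polynomial time [14].
- **(T2)** For fixed $k$, if a connectivity function given by an oracle has branch-width at most $k$, a tree of width at most $k$ can be found in polynomial time [22].
- **(T3)** For a graph $H$ with at least one edge, let $\mathrm{mm}(S)$ be the size of a largest matching between $S$ and its complement. The treewidth of $H$ is less than three times the branch-width of $\mathrm{mm}$ (Vatshelle; see [13]). Tree decompositions of bounded width can be found in polynomial time [4].
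- **(T4)** (Tutte; see [23].) If $S,S'\subseteq E$ are disjoint, there is a minor on $S\cup S'$ in which the connectivity of $S$ equals $\min\{\lambda(Z):S\subseteq Z\subseteq E\setminus S'\}$. Also, for each element of a connected matroid, its deletion or its contraction leaves a connected matroid.
- **(T5)** A connected matroid with at least two elements, whose largest circuit and cocircuit have sizes $c$ and $c^*$, has at most $cc^*/2$ elements [15].
- **(T6)** Let $Q$ be a rational $n_1\times n_2$ matrix, and let $D$ be a matrix of the same size whose nonzero entries are independent indeterminates. Then there are a row set $I$ and a column set $J$ with $D[I,J]=0$ and $\operatorname{rk}(D-Q)=\operatorname{rk}Q[I,J]+(n_1-|I|)+(n_2-|J|)$ [20, Section 4.2].

## 3. TWO CLASSES OF EFFICIENTLY SOLVABLE PROBLEMS WITH COUPLED RECOURSE

### 3.1. Problem formulation

All data are rational, $m\ge2$, and $X$ and $\mathcal B$ are nonempty. The matrix $A$ has columns $A_1,\dots,A_m\in\mathbb Q^r$. The matrix $W$ has rank $r$ and nonzero columns $W_1,\dots,W_p$. We allow $p=r=0$. The standing assumptions are as follows.

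- **(A1)** The functions $f,g_i,\psi_i$ are real-valued and convex, and their values and subgradients at rational points are computable in polynomial time. For each $i$, either $g_i$ is affine or $\Psi$ is nondecreasing in $y_i$. Each $\varphi_j$ is an explicitly given continuous convex piecewise quadratic function on a closed interval, possibly unbounded, and equals $+\infty$ outside it.
- **(A2)** Integers $L,R\ge1$ are given such that, for all $x\in X$ and $b\in\mathcal B$, the problem defining $\Phi(g(x)-b)$ has an optimal solution $w$ and a multiplier $z$ with $\|w\|\le R$ and $\|W^Tz\|\le L$.

Throughout, $\|\cdot\|$ is the maximum norm. A *multiplier* at $y$ is a vector $z$ satisfying

$$
\Phi(y)=z^TAy+\sum_j\inf_t\big(\varphi_j(t)-t\,W_j^Tz\big). \tag{3.1}
$$

Under these assumptions $F$ is finite and convex on $X$. Let $F^*$ be its minimum. An *$\varepsilon$-solution* is a point $\hat x\in X$ with $F(\hat x)\le F^*+\varepsilon$, together with a number within $\varepsilon$ of $F^*$. In running times we take $\varepsilon\le1$. The *size* of an instance is its binary encoding length. An instance is *polyhedral* if all its functions are explicitly given piecewise affine functions.

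### 3.2. Coupling width and reach

Let $\lambda$ be the connectivity function of the $m+p$ columns of $(A\ W)$. We identify period $i$ with the column $A_i$. For a set $S$ of periods, put

$$
\kappa(S)=\min\{\lambda(S\cup J): J\text{ a set of columns of }W\},
$$

$$
\delta(S)=\#\{i<m:\ |\{i,i+1\}\cap S|=1\},\qquad \mu(S)=\kappa(S)+\delta(S).
$$

Thus $\kappa(S)$ counts the real quantities that the recourse exchanges between $S$ and the other periods, when the recourse variables are divided as well as possible. The number $\delta(S)$ counts the crossings of a scenario path between the two sides.

Partial minimization preserves submodularity, so $\mu$ is a connectivity function. It is computable in polynomial time by (T1), and $\mu(\{i\})\le3$. The **coupling width** $\omega$ is the branch-width of $\mu$.

Call the connected components of the column matroid of $W$ *blocks*. Their spans form a direct sum decomposition of $\mathbb R^r$. Period $i$ *meets* a block if $A_i$ has a nonzero component in its span. The **reach** $\rho$ is the least positive integer such that each block is met by at most $\rho$ periods.

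For instance, the structure $w_i=y_1+\dots+y_i$ of inventory models has $\omega\le3$ and $\rho=m$. The structure $w_i=y_i-y_{i+m/2}$, $i\le m/2$, has $\rho=2$ and $\omega\le4$, as one sees by first pairing $i$ with $i+m/2$. It also has $\kappa([m/2])=m/2$, so processing the periods in chronological order would not suffice.

### 3.3. Polynomial solvability and approximation

We first fix a rational $x\in X$ and look for a worst scenario. When both parameters are bounded, this reduces to a problem of bounded treewidth.

**Proposition 3.1.** *For bounded $\omega$ and $\rho$, a scenario maximizing $\Psi(g(x)-b)$ can be found in polynomial time.*

*Proof.* Let $H$ be the graph on $[m]$ that joins two periods if they are consecutive or meet a common block. Consider a matching of $H$ between a set $S$ and its complement. At most $\delta(S)$ of its edges join consecutive periods. To each of the other edges, say $N$ in number, assign a block met by both its ends.

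Draw an arrow from $e$ to $e'\ne e$ if an end of $e'$ meets the block of $e$. Out-degrees are less than $\rho$, so we can select $h\ge N/(2\rho)$ edges with no arrow between them. Contract all blocks not assigned to these edges, and delete all periods other than their ends. What remains is a direct sum of $h$ connected matroids, each having one period in $S$ and one outside. Hence $\kappa(S)\ge h$.

It follows that $\mathrm{mm}(S)\le2\rho\mu(S)$. By (T3), $H$ has treewidth less than $6\rho\omega$.

Now $\Phi$ is a sum of one term per block, and each term depends only on the periods meeting that block. These periods form a clique of $H$. We tabulate each term by (T1), for the at most $|V|^\rho$ choices of nodes that extend to a path. The path constraints involve only consecutive periods. Standard dynamic programming on a tree decomposition of $H$, with domain $V_i$ for vertex $i$, gives the maximum. □

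When only $\omega$ is bounded, a block may extend over the whole horizon. We then cut the recourse problem along a tree and put prices on the quantities that cross the cuts.

**Proposition 3.2.** *For bounded $\omega$ and any $\alpha>0$, a scenario maximizing $\Psi(g(x)-b)$ to within $\alpha$ can be found in time polynomial in the size and $LR/\alpha$.*

*Proof.* We may assume $p\ge1$.

*Step 1: normalization.* Multiply $(A\ W)$ on the left by the inverse of a basis of $W$. While some entry of $W$ exceeds $2$ in absolute value, pivot on it. Each pivot more than doubles the absolute determinant of the basis in the original matrix, so there are polynomially many pivots. These operations preserve $\Phi$, $\lambda$ and (A2). Now $W$ contains the identity matrix, so the multipliers of (A2) satisfy $\|z\|\le L$. Moreover, if $\|w\|\le R$, every partial sum of $\sum_jW_jw_j$ has norm at most $2pR$. In particular $\|Ay\|\le2pR$ in every scenario.

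*Step 2: distribution of the columns.* By (T2), take a tree with $\mu(S_u)\le\omega$ for all $u$. For a non-root node $u$, compute the unique inclusion-minimal minimizer $J_u$ of $J\mapsto\lambda(S_u\cup J)$. For the root, let $J_u$ consist of all columns of $W$. Put $Z_u=S_u\cup J_u$.

Let $u,u'$ be non-root nodes. If $S_u\subseteq S_{u'}$, the inequality
$$\lambda(Z_u\cap Z_{u'})+\lambda(Z_u\cup Z_{u'})\le\kappa(S_u)+\kappa(S_{u'})$$
shows that $J_u\cap J_{u'}$ is a minimizer for $u$. Hence $J_u\subseteq J_{u'}$. If $S_u\cap S_{u'}=\emptyset$, symmetry and submodularity give
$$\lambda(Z_u\setminus Z_{u'})+\lambda(Z_{u'}\setminus Z_u)\le\kappa(S_u)+\kappa(S_{u'}),$$
and likewise $J_u\cap J_{u'}=\emptyset$. Let $J'_u$ be $J_u$ minus the sets of the children of $u$. The sets $J'_u$ therefore partition the columns of $W$.

Let $\Gamma_u$ be the intersection of the spans of $Z_u$ and its complement. It has dimension at most $\omega$.

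*Step 3: flows.* For a path, with imbalance $y$ and an optimal recourse $w$ of norm at most $R$, define the flow

$$
s_u=\sum_{i\in S_u}A_iy_i-\sum_{j\in J_u}W_jw_j .
$$

Since $Ay=Ww$, we have $s_u\in\Gamma_u$. The *trace* $a_u$ of the path is its set of arcs between a layer in $S_u$ and a layer outside $S_u$. At most $|U|^\omega$ traces occur, and they can be listed by reachability computations.

Suppose that two paths, with data $(y,w)$ and $(y',w')$, have the same trace at $u$. Following the first on $S_u$ and the second elsewhere gives another path, with imbalance $y''$. Then $\sum_{i\in S_u}A_i(y_i-y'_i)=Ay''-Ay'$, and Step 1 gives $\|s_u-s'_u\|\le8pR$.

For each trace $a$ that occurs, compute the flow $s_u^0(a)$ of one path with that trace. The polytope

$$
K_u(a)=\{s\in\Gamma_u:\ \|s-s^0_u(a)\|\le8pR\}
$$

then contains the flows of all paths with that trace.

*Step 4: prices.* Given a path and a vector $\pi_u\in\mathbb R^r$ for each non-root node, let $\Lambda_u$ be the minimum of

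$$
\sum_{j\in J'_u}\varphi_j(w_j)+\pi_u^Ts_u-\sum_{u'\text{ child of }u}\pi_{u'}^Tt_{u'}
$$

over the variables $w_j\in[-R,R]$, $s_u\in K_u(a_u)$ and $t_{u'}\in K_{u'}(a_{u'})$, subject to

$$
s_u+\sum_{j\in J'_u}W_jw_j=
\begin{cases}A_iy_i&\text{if $u$ is the leaf $i$,}\\ \sum_{u'}t_{u'}&\text{otherwise.}\end{cases} \tag{3.2}
$$

At the root we set $s_u=0$. The number $\Lambda_u$ depends only on the traces and prices at $u$ and its children, and it is computable by (T1).

The true recourse and flows, with $t_u=s_u$, are feasible in all these programs, and their price terms cancel. Hence

$$
\sum_u\Lambda_u\le\Phi(y)\quad\text{for all prices.} \tag{3.3}
$$

If every $\pi_u$ equals a multiplier $z$, substituting (3.2) and using (3.1) shows that equality holds in (3.3). Suppose instead that $|(\pi_u-z)^Ts|\le\theta\|s\|$ for all $u$ and all $s\in\Gamma_u$. The total objective then changes by $\sum_u(\pi_u-z)^T(s_u-t_u)$. This sum has fewer than $2m$ terms, and $\|s_u-t_u\|\le16pR$. Therefore

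$$
\sum_u\Lambda_u\ge\Phi(y)-32mpR\,\theta. \tag{3.4}
$$

Take $\theta=\alpha/(32mpR)$. By the pivoting of Step 1, find a set $I$ of $\dim\Gamma_u$ coordinates and a matrix $N_u$ with entries in $[-2,2]$ such that $s=N_us_I$ on $\Gamma_u$. Then $z^Ts=(N_u^Tz)^Ts_I$ and $\|N_u^Tz\|\le2rL$. Let $\Pi_u$ be the set of vectors supported on $I$ whose entries are multiples of $\theta/\omega$ in $[-2rL,2rL]$. For every path, some prices $\pi_u\in\Pi_u$ satisfy (3.4).

*Step 5: maximization.* We maximize $\sum_i\psi_i(y_i)+\sum_u\Lambda_u$ over all paths and all prices $\pi_u\in\Pi_u$. The arc between layers $i$ and $i+1$ is recorded exactly at the nodes of the tree path between leaves $i$ and $i+1$, its top node excepted. So a family of listed traces comes from a path if and only if, at each inner node, its trace and those of its two children agree on the pairs of layers they have in common.

The maximum is thus found by dynamic programming with states $(a_u,\pi_u)$, discarding combinations whose program is infeasible. There are at most $|U|^\omega(4rL\omega/\theta+1)^\omega$ states per node. By (3.3) and (3.4), the resulting path is optimal to within $\alpha$. □

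For network-type recourse, the prices need no rounding.

**Proposition 3.3.** *Let $\omega$ be bounded, let $(A\ W)$ be totally unimodular, and let the $\varphi_j$ be piecewise affine with integer slopes. Then a scenario maximizing $\Psi(g(x)-b)$ can be found in time polynomial in the size and $L$.*

*Proof.* After Step 1 the matrix is still totally unimodular. The $j$-th term of the sum in (3.1) is a concave piecewise affine function of $W_j^Tz$, whose breakpoints and finite domain endpoints are integers. Hence the maximum of the right-hand side of (3.1) over $\|z\|\le L$ is attained at a point determined by $r$ independent equations of the form $W_j^Tz=\text{integer}$. This point is an integer multiplier.

Split the coordinates into $I_1$ and $I_2$, according to whether the corresponding column of the identity basis belongs to $Z_u$ or not. Let $Y_2$ be spanned by the $I_2$-parts of the columns in $Z_u$, and $Y_1$ by the $I_1$-parts of the other columns. The spans of $Z_u$ and its complement are $\mathbb R^{I_1}\oplus Y_2$ and $Y_1\oplus\mathbb R^{I_2}$. So $\Gamma_u=Y_1\oplus Y_2$ has a basis of $\{0,\pm1\}$-vectors.

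On each of these vectors, $z$ takes an integer value in $[-rL,rL]$. Let $\Pi_u$ contain one vector for each of the at most $(2rL+1)^\omega$ lists of such values. Then (3.4) holds with $\theta=0$, and $R$ enters only through its binary encoding. □

The minimization over $x$ is carried out as in [18], with a standard allowance for inexact scenarios.

**Proposition 3.4.** *Suppose that a procedure returns, for each rational $x\in X$, a scenario that is worst to within $\alpha\ge0$. For $0<\beta\le1$, an $(\alpha+\beta)$-solution is obtained with a number of calls and of other operations polynomial in the size and $\log(1/\beta)$. If $\alpha=0$, polyhedral instances are solved exactly with polynomially many calls and operations.*

*Proof.* Given $x$ and the returned scenario, compute a multiplier $z$ at $y=g(x)-b$. Adding subgradients of the $\psi_i$ to $A^Tz$ gives a subgradient of $\Psi$ at $y$. Its $i$-th entry is nonnegative whenever $\Psi$ is nondecreasing in $y_i$. Combining it with subgradients of $f$ and the $g_i$ therefore gives an affine function $\ell_x$ with $\ell_x\le F$ on $X$ and $\ell_x(x)\ge F(x)-\alpha$.

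Run the ellipsoid method [11] in the affine hull of $X$. At a centre outside $X$, cut with a violated constraint. At a centre $x\in X$, cut with $\ell_x(x')\le\ell_x(x)$. If $\ell_x$ is constant on $X$, then $\ell_x(x)\le F^*$ and we stop.

The set $\{x\in X:F(x)\le F^*+\beta\}$ contains a copy of $X$ scaled by $\beta/(1+\max_XF-F^*)$. The logarithm of this denominator is polynomially bounded, since $F$ attains its maximum at a vertex and is bounded below by any $\ell_x$. So after polynomially many steps some point $x'$ of this set is cut off. At that step $\ell_x(x)<\ell_x(x')\le F^*+\beta$. Return the visited centre in $X$ with least $\ell_x(x)$, together with this number.

In a polyhedral instance, the epigraph of $F$ over $X$ is an intersection of projections of polyhedra of polynomial size. It thus has polynomial facet complexity. For $\alpha=0$ the functions $\ell_x$ solve its separation problem, and (T1) applies. □

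Together, Propositions 3.1–3.4 give the positive half of the classification.

**Theorem 3.5.** *Consider the problems $(P)$ satisfying (A1) and (A2) whose coupling width is at most a fixed constant.*

- *(i) An $\varepsilon$-solution can be computed in time polynomial in the size and $LR/\varepsilon$.*
- *(ii) Polyhedral instances in which $(A\ W)$ is totally unimodular and the $\varphi_j$ have integer slopes can be solved exactly in time polynomial in the size and $L$.*
- *(iii) If the reach is also bounded, an $\varepsilon$-solution can be computed in time polynomial in the size and $\log(1/\varepsilon)$, and polyhedral instances can be solved exactly in polynomial time.*

**Remark 3.6.** For penalty-type costs, (i) gives a relative error without dependence on $R$. Suppose that $f,\psi_i\ge0$ and that each $\varphi_j$ is $L$-Lipschitz on $\mathbb R$, with $\varphi_j(0)=0$ and $\varphi_j(t)\ge|t|$. After Step 1, $\|Ay\|/2\le\Phi(y)\le rL\|Ay\|$. For a given $x$, compute $N=\max_b\|Ay\|$ by $2r$ longest path computations. If $N=0$, then $\Phi$ vanishes in all scenarios. Otherwise apply Proposition 3.2 with $R=rLN$ and $\alpha=\varepsilon N/2\le\varepsilon F(x)$. For $\varepsilon<1$, the proof of Proposition 3.4 then gives $F(\hat x)\le(F^*+\beta)/(1-\varepsilon)$, in time polynomial in the size, $L/\varepsilon$ and $\log(1/\beta)$.

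## 4. THE TWO CLASSES CANNOT BE ENLARGED

### 4.1. Form of the reductions

Let $\mathcal C$ be a recursively enumerable class of structures. We reduce from the problem of deciding whether a graph on $[\nu]$, having at least one edge, contains a clique of size $k\ge2$. An algorithm for it with running time $C(k)\nu^{O(1)}$, with $C$ computable, implies FPT = W[1] [7].

Given $k$, we enumerate $\mathcal C$ until a structure of large enough width or reach appears. Everything derived from this structure is then a computable function of $k$, and constants in $O_k(\cdot)$ may depend on it. We always take $X=\{0\}$, $f=0$ and $g=0$. Thus $y=-b$ and $F^*=\max\Psi(y)$.

We use the grid encoding of cliques due to Marx [16]. Take a $k\times k$ array of *cells*. A *label* of a cell is an ordered pair of vertices, equal for diagonal cells and adjacent for the others. Horizontal neighbours are joined by a *link* comparing their first components, and vertical neighbours by a link comparing their second components. There are $N=2k(k-1)$ links. Write $\xi_e,\xi'_e\in[\nu]$ for the two numbers compared by link $e$. A $k$-clique exists if and only if some labelling has $\xi_e=\xi'_e$ for all $e$.

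### 4.2. Unbounded coupling width

The cells will be represented by intervals of time. The first lemma finds intervals that are pairwise highly connected. It adapts the splitting argument of Oum and Seymour [21]. Reed and Wood [25] use linked subpaths in a similar way in graphs.

**Lemma 4.1.** *Let $K,q\ge1$ and $\omega>K(q+2)+2$. Then $[m]$ can be partitioned into nonempty intervals $I_1<\dots<I_K$ such that $\mu(Z)\ge q$ whenever $Z$ contains one interval and is disjoint from another.*

*Proof.* Put $h=K(q+2)+2$. Starting from $[m]$, repeatedly split sets into two nonempty parts on which $\mu\le h$. Since $\omega>h$, we reach a set $S$ with $|S|\ge2$ and $\mu(S)\le h$ that cannot be split. Removing one period increases $\mu$ by at most $3$, so $\mu(S)\ge K(q+2)$.

Let $T=[m]\setminus S$. The function $Y\mapsto\min\{\mu(Y'):Y\subseteq Y'\subseteq T\}$ is monotone and submodular on the subsets of $T$, and is at most $3$ on singletons. Its increments along any ordering of $T$ are integers $c_i\in[0,3]$ with $c(T)=\mu(S)$ and $c(Y)\le\mu(Y)$ for $Y\subseteq T$. Put $c_i=0$ on $S$. A shortest initial interval of weight at least $q$ has weight at most $q+2$. So we can cut $[m]$ greedily into $K$ intervals of weight at least $q$.

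Suppose that $Z$ contains one interval, avoids another, and has $\mu(Z)<q$. Then $\mu(S\cup Z)=\mu(T\setminus Z)\ge c(T\setminus Z)\ge q$. Submodularity gives $\mu(S\cap Z)<\mu(S)$. The same argument for the complement of $Z$ gives $\mu(S\setminus Z)<\mu(S)$. Neither part equals $S$, so both are nonempty and $S$ can be split, a contradiction. □

Next we express $\mu$ through the ranks of a quadratic form. Let $\Delta$ be the adjacency matrix of the path $1,2,\dots,m$, and let $S^c$ denote the complement of $S$.

**Lemma 4.2.** *There are positive rationals $c_j$ and a rational $\theta$ with the following property. For $\varphi_j(t)=c_jt^2$, we have $\Phi(y)=y^TQy$ with $Q$ symmetric and $\operatorname{rk}(Q+\theta\Delta)[S,S^c]\ge\mu(S)/3$ for all $S\subseteq[m]$.*

*Proof.* For positive $c$ we have $Q=A^T(W\operatorname{diag}(c)^{-1}W^T)^{-1}A$, a rational function of $c$.

Fix $S$. By (T4) there is a set $J$ of columns of $W$ such that, modulo their span, the spans of $S$ and $S^c$ intersect in dimension $\kappa(S)$. Take $c_j=0$ on $J$ and $c_j=1$ elsewhere. Then $\Phi(y)$ is the square of a Euclidean norm of the image of $Ay$ in the quotient. The associated inner product is nondegenerate on the intersection, so the block $[S,S^c]$ of the matrix of $\Phi$ has rank at least $\kappa(S)$.

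This form is the limit of those obtained with small positive $c_j$ on $J$. Hence some minor of order $\kappa(S)$ of $Q[S,S^c]$ is not identically zero in $c$. Choose a positive rational $c$ at which these minors, one for each $S$, are all nonzero.

The matrix $\Delta[S,S^c]$ is the biadjacency matrix of a forest with $\delta(S)$ edges and degrees at most $2$. Its rank is the matching number of this forest, which is at least $\delta(S)/2$. For all but finitely many $\theta$, the rank of $(Q+\theta\Delta)[S,S^c]$ is therefore at least $\max(\kappa(S),\delta(S)/2)\ge\mu(S)/3$. □

Two intervals may be highly connected only through other periods. Inverting a generic diagonal shift makes this interaction direct. A related rank formula for Gaussian graphical models appears in [26].

**Lemma 4.3.** *For every symmetric rational $n\times n$ matrix $Q'$ there is a rational diagonal matrix $D$ such that $M=D-Q'$ is positive definite and, for all disjoint $S,S'\subseteq[n]$,*

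$$
\operatorname{rk}M^{-1}[S,S']\ \ge\ \min\{\operatorname{rk}Q'[Z,Z^c]:\ S\subseteq Z\subseteq S'^{\,c}\}.
$$

*Proof.* First let the diagonal entries of $D$ be indeterminates. The map $M^{-1}$ sends the kernel of $M^{-1}[S,S']$ bijectively onto the kernel of $M[S'^{\,c},S^c]$, vectors being padded with zeros. Thus

$$
\operatorname{rk}M^{-1}[S,S']=\operatorname{rk}M[S'^{\,c},S^c]+|S|+|S'|-n .
$$

By (T6), the right-hand side equals $\operatorname{rk}Q'[I,J]+n-|I|-|J|$ for some disjoint sets $I\subseteq S'^{\,c}$ and $J\subseteq S^c$. Put $Z=I\cup S$, so that $S\subseteq Z\subseteq S'^{\,c}$ and $J\subseteq Z^c$. The matrix $Q'[Z,Z^c]$ is obtained from $Q'[I,J]$ by adding $n-|I|-|J|$ rows and columns in total. This proves the inequality.

Only finitely many nonzero minors are involved, and $D-Q'$ is positive definite on a nonempty open set of diagonals. So a suitable rational $D$ exists. □

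We can now embed the links so that they do not interfere with one another.

**Proposition 4.4.** *Let $\omega$ be unbounded on $\mathcal C$. If $\frac14$-solutions of the polyhedral instances with structure in $\mathcal C$ can be computed in time polynomial in the size and $LR$, then* FPT = W[1].

*Proof.* Choose a structure to which Lemma 4.1 applies with $K=k^2+1$ and $q=3(4N+1)$. Assign the first $k^2$ intervals to the cells. Take $c$, $Q$ and $\theta$ from Lemma 4.2. A bar will denote restriction to the first $m-1$ periods. This restriction lowers each rank in Lemma 4.2 by at most one. Lemma 4.3 therefore gives a positive definite matrix $M=D-\bar Q-\theta\bar\Delta$ with

$$
\operatorname{rk}M^{-1}[I_a,I_{a'}]\ge4N\quad\text{for distinct cells }a,a'.
$$

Write $\langle u,u'\rangle=u^TM^{-1}u'$.

*Separating the links.* For each link $e$ in turn, joining cells $a$ and $a'$, choose rational vectors $u_e$ supported on $I_a$ and $u'_e$ supported on $I_{a'}$. We require that $\langle u_e,u'_e\rangle=1$ and that both vectors be orthogonal, for this product, to the vectors of all earlier links. Orthogonality imposes at most $2(N-1)$ linear conditions on each side. The restricted pairing has rank at least $4N-4(N-1)>0$, so the choice is possible.

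For a labelling, put $\sigma=\sum_e(\xi_eu_e+\xi'_eu'_e)$. For $\bar y\in\mathbb R^{m-1}$, define

$$
h=\bar y^T(\theta\bar\Delta-D)\bar y+2\sigma^T\bar y-\sum_e\Big[(1+\langle u_e,u_e\rangle)\,\xi_e^2+(1+\langle u'_e,u'_e\rangle)\,\xi_e'^2\Big].
$$

Completing the square and expanding $\langle\sigma,\sigma\rangle$ gives

$$
\bar y^T\bar Q\bar y+h=-(\bar y-M^{-1}\sigma)^TM(\bar y-M^{-1}\sigma)-\sum_e(\xi_e-\xi'_e)^2. \tag{4.1}
$$

There is an integer $C=C(k)$ such that, for all labellings, the entries of $M^{-1}\sigma$ lie in $Y=C^{-1}\mathbb Z\cap[-C\nu,C\nu]$. The maximum of (4.1) over the labellings and $\bar y\in Y^{m-1}$ is $0$ if there is a $k$-clique, and at most $-1$ otherwise.

*The uncertainty set.* On the interval of a cell, $\sigma$ depends only on the label of that cell, and it vanishes on the remaining periods. The matrix $\theta\bar\Delta-D$ is tridiagonal. So $h$ is a sum of terms, the $i$-th of which depends only on $y_{i-1}$, $y_i$ and the label of the current cell. The partial sums have magnitude $O_k(\nu^2)$ and a common denominator depending only on $k$.

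Let a node of layer $i<m$ record the current label, the value $y_i\in Y$ and the partial sum. Arcs keep the label fixed within each interval and update the sum. A node of the last layer records $h$ and has $y_m=\eta h$, where $\eta>0$. Each layer has $O_k(\nu^5)$ nodes.

Put $\psi_m(t)=t/\eta$ and $\psi_i=0$ for $i<m$. Then $\Psi(y)=y^TQy+h$, which differs from (4.1) by $O_k(\eta\nu^3+\eta^2\nu^4)$. A suitable $\eta$ with $1/\eta=O_k(\nu^3)$ makes this difference at most $1/10$.

*Piecewise affine costs.* The optimal recourse $w^*$ is linear in $y$, so $\|w^*\|=O_k(\nu)$. Replace each $c_jt^2$ by its interpolant on a uniform grid of $[-R,R]$. For large enough $R=O_k(\nu)$ and a mesh depending only on $k$, this increases $\Phi$ by at most $1/10$ in every scenario. A new optimum $w$ satisfies $\sum_jc_j(w_j-w^*_j)^2\le1/10$. So we can choose $R=O_k(\nu)$ such that $\|w\|<R$. The marginal costs then lie between slopes of the interpolants, and (A2) holds with $L=O_k(\nu)$.

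We obtain $F^*\ge-1/10$ if there is a clique, and $F^*\le-8/10$ otherwise. A $\frac14$-solution distinguishes the two cases. □

### 4.3. Unbounded reach

A block met by many periods always contains one of two elementary couplings. In the next lemma, the weight $c_j=\infty$ stands for the constraint $w_j=0$.

**Lemma 4.5.** *Let $K\ge2$ and $\rho\ge K^3$. There are periods $i_1<\dots<i_K$, nonzero rationals $\tau_l$ and weights $c_j\in\mathbb Q_{\ge0}\cup\{\infty\}$ with the following properties. The columns of finite weight span $\mathbb R^r$. With the costs $c_jt^2$, one of the identities*

$$
\Phi(y)=\Big(\sum_la_l\Big)^2\qquad\text{or}\qquad\Phi(y)=\sum_la_l^2-\frac1K\Big(\sum_la_l\Big)^2 \tag{4.2}
$$

*holds for all $a\in\mathbb R^K$, where $y_{i_l}=\tau_la_l$ and the other entries of $y$ are zero.*

*Proof.* Weight $0$ contracts a column and weight $\infty$ deletes it. Fix $K^3$ periods meeting one block. Consider the minors of the column matroid of $W$ such that:

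- the remaining columns form a connected matroid and span the quotient space;
- the vectors $A_i$ of the fixed periods all have nonzero images.

Contracting the other blocks gives one such minor. Choose one with the least number $p'$ of remaining columns.

Suppose first that $p'\le K^2$, and take a basis among these columns. Some coordinate in this basis is nonzero for at least $K$ of the fixed periods. Give weight $1$ to the corresponding column, contract the other basic columns and delete the rest. After scaling by suitable $\tau_l$, this gives the first identity.

Suppose now that $p'>K^2$. Deleting one column preserves the span, because the matroid is connected. By minimality it must destroy connectivity. In particular, no two remaining columns are parallel. By (T4), contracting any remaining column preserves connectivity, so by minimality it must annihilate one of the fixed $A_i$. Thus the remaining columns are parallel to the images of distinct periods. By (T5), there is a cocircuit or a circuit with at least $K$ elements.

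In the case of a cocircuit, contract its complement. The quotient is a line on which at least $K$ periods are nonzero. Keeping one column and deleting the others gives the first identity.

In the case of a circuit, contract columns until it becomes a $K$-element circuit spanning the quotient, and delete the other columns. Suitable multiples $e_1,\dots,e_K$ of its columns have $\sum_le_l=0$ as their only relation. Choose $\tau_l$ so that $\tau_lA_{i_l}$ has image $e_l$, and choose the weights so that using $te_l$ costs $t^2$. Then $\Phi(y)=\min_t\sum_l(a_l-t)^2$, which is the second identity. □

Both couplings are hard to handle at high accuracy.

**Proposition 4.6.** *Let $\rho$ be unbounded on $\mathcal C$. If $\varepsilon$-solutions of the instances with structure in $\mathcal C$ can be computed in time polynomial in the size and $\log(1/\varepsilon)$, then* FPT = W[1].

*Proof.* For either sign, Lemma A.1 in the Appendix gives a sequential graph with $T=T(k)$ layers, node labels $a$ and $d$, and a gap $\gamma\in(0,1]$. The maximum of $\pm(\sum a)^2+\sum d$ over its paths is $0$ if there is a $k$-clique, and at most $-\gamma$ otherwise.

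Apply Lemma 4.5 with $K=2T$. In the first case of (4.2), use the plus sign and put $d'=d$. In the second, use the minus sign and put $d'=d/K-a^2$ at each node.

Stretch the graph to $m$ layers by copying nodes, so that its $l$-th layer is represented at both periods $i_{2l-1}$ and $i_{2l}$. For a parameter $\eta>0$, set

$$
y_{i_{2l-1}}=\tau_{2l-1}a,\qquad y_{i_{2l}}=\eta d',\qquad\psi_{i_{2l}}(t)=t/\eta .
$$

All other $y_i$ and $\psi_i$ are zero. Replace the infinite weights by $1/\eta$.

Modulo the contracted columns, the matrix of $\Phi$ is given by the formula in the proof of Lemma 4.2, with $1/c_j=\eta$ for the deleted columns. The matrix inverted there is nonsingular at $\eta=0$, because the columns of finite weight span. So the matrix of $\Phi$ is within $O_k(\eta)$ of its limit.

Let $B\ge1$ bound all $|a|$ and $|d'|$. For $\eta\le1$, the value of $\Psi$ on each path is within $O_k(\eta B^2)$ of

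$$
\Big(\sum a\Big)^2+\sum d\qquad\text{or}\qquad\frac1K\Big(-\Big(\sum a\Big)^2+\sum d\Big),
$$

according to the case. Choose $\eta$ so that this error is at most $\gamma/(10K)$. Its encoding length is at most $C(k)\nu^{O(1)}$. The same holds for suitable $L$ and $R$, since an optimal pair $(w,z)$ is obtained by solving a linear system. A solution with $\varepsilon=\gamma/(4K)$ now decides whether there is a clique. □

An algorithm polynomial in the size and $\log(1/\varepsilon)$ is also polynomial in the size and $LR/\varepsilon$. Hence Theorem 3.5 and Propositions 4.4 and 4.6 give the full classification.

**Theorem 4.7.** *Assume* FPT $\ne$ W[1]. *Let $\mathcal C$ be a recursively enumerable class of rational structures, and consider all problems $(P)$ that satisfy (A1) and (A2) and have their structure in $\mathcal C$.*

- *(a) $\varepsilon$-solutions can be computed in time polynomial in the size and $\log(1/\varepsilon)$ if and only if $\omega$ and $\rho$ are bounded on $\mathcal C$.*
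- *(b) $\varepsilon$-solutions can be computed in time polynomial in the size and $LR/\varepsilon$ if and only if $\omega$ is bounded on $\mathcal C$. This remains true when only polyhedral instances are considered.*

## 5. APPLICATION TO MULTI-PERIOD ENERGY MANAGEMENT WITH STORAGE

In the problem of [18, Section 4], production levels $x_t$ are chosen subject to capacity and ramping constraints, at a convex piecewise affine cost. The loads $d_t$ form a state-space representable set. The imbalance $y_t=x_t-d_t$ is settled on a market, with buying price $\alpha_t$ and selling price $\beta_t$. We take these prices to be integers with $0\le\beta_t<\alpha_t\le\alpha_{\max}$.

Add $q$ lossless storage units, operated in the second stage once the load scenario is known. Let $e_t$ be the net sale, $c_{tl}$ the net charge of unit $l$, and $s_{tl}$ its level. The recourse constraints are

$$
e_t+\sum_{l=1}^qc_{tl}=y_t,\qquad s_{tl}-s_{t-1,l}-c_{tl}=0 .
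$$

The cost of $e_t$ is $\max(-\alpha_te_t,-\beta_te_t)$. The other variables have zero cost on bounded intervals, which express the capacities, the charging rates and the fixed initial levels. We assume that leaving the units idle is feasible.

**Proposition 5.1.** *For fixed $q$, this problem can be solved exactly in time polynomial in its size and $\alpha_{\max}$.*

*Proof.* For $S=[t]$, place with $S$ all variables whose time index is at most $t$. The two sides then share only the $q$ storage equations of period $t+1$. Hence $\mu([t])\le q+1$, and the chronological tree shows that $\omega\le\max(3,q+1)$.

Each column of $(A\ W)$ has at most one entry $1$, at most one entry $-1$, and zeros elsewhere. So the matrix is totally unimodular. A bound $R$ of polynomial encoding length is read off the data.

The multipliers of the balance equations lie in $[-\alpha_{\max},0]$. Project all the other multipliers onto this interval. For each zero-cost variable, this either preserves the sign of $W_j^Tz$ or makes it zero, so the optimality conditions still hold. Thus (A2) holds with $L=\alpha_{\max}$, and Theorem 3.5(ii) applies. □

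Loads, capacities and production costs may be arbitrary rationals, and the storage levels are not discretized. Conversion losses and self-discharge in general destroy total unimodularity, but they leave the bound on $\omega$ unchanged. Theorem 3.5(i) therefore covers them under (A2), together with quadratic operating costs.

## CONCLUSIONS

Under state-space representable uncertainty, separability of the recourse can be replaced by conditions on the matroid of the recourse constraints and the order of the periods. Bounded coupling width gives an additive approximation scheme, and bounded width and reach together give polynomial solvability. Assuming FPT $\ne$ W[1], no other recursively enumerable class of structures has these properties for all costs satisfying (A1) and (A2).

Two questions remain. First, the necessity of bounded reach was proved with quadratic costs, and it fails for explicit piecewise affine costs. For example, the coupling $w=\sum_iy_i$ then needs only one longest path per affine piece. We have not characterized the classes whose polyhedral instances are exactly solvable in polynomial time. Second, the exponents of our algorithms grow with the width. Proposition 4.4 shows that some growth is unavoidable unless FPT = W[1], but we have not determined its optimal rate.

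## APPENDIX: CONSTRUCTION OF THE GRAPHS USED IN SECTION 4.3

The following lemma is only a tool, and we claim no novelty for it. For the minus sign it is the usual digit encoding into a subset sum. For the plus sign it adapts the threefold recursion of Carstensen and of Mulmuley and Shah [19] for parametric shortest paths; see also [9].

**Lemma A.1.** *There is a computable function $T(k)$ with the following property. Given a sign, $k\ge2$ and a graph on $[\nu]$ with at least one edge, one can construct in time $C(k)\nu^{O(1)}$ a sequential graph with $T(k)$ layers, rational node labels $a,d$ and a rational $\gamma\in(0,1]$. The maximum of $\pm(\sum a)^2+\sum d$ over its paths is $0$ if there is a $k$-clique, and at most $-\gamma$ otherwise.*

*Proof.* We may pad with layers labelled zero, so the two signs can be treated separately.

*Minus sign.* Use one layer per cell of Section 4.1, one node per label, and all arcs between consecutive layers. Number the links $1,\dots,N$. Link $e$ contributes $\xi_e(2\nu)^e$ to $a$ in its first cell, and $-\xi'_e(2\nu)^e$ in its second. Then $\sum a=\sum_e(\xi_e-\xi'_e)(2\nu)^e$ is an integer that vanishes exactly when all links agree. Take $d=0$ and $\gamma=1$.

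*Plus sign.* Let $\mathsf w_0$ be the empty word, and put
$$\mathsf w_l=\mathsf w_{l-1}\ l^+\ \mathsf w_{l-1}\ l^-\ \mathsf w_{l-1}\qquad(l=1,\dots,k).$$
The letters $l^\pm$ have *level* $l$. Concatenate one copy of $\mathsf w_k$ for each pair of levels $b<l$. The $T$ positions of this word are the layers.

At position $o$, a path chooses a vertex $v_o\in[\nu]$. Its node also records the sum $\zeta_o$ of all earlier choices, each taken with the sign of its letter. In the copy assigned to the pair $b<l$, the node further remembers the first choice of level $b$, and the first choice of level $l$ must be adjacent to it. Each layer has $O(T\nu^3)$ nodes.

Call a level *consistent* on a path if all its choices are equal. A path on which all levels are consistent exists if and only if there is a $k$-clique.

Let $n_l$ be the number of positions of level $l$. Let $m_l$ and $q_l$ be the means of $v_o$ and $v_o^2$ over these positions. For $b<l$, and for each copy of $\mathsf w_l$ in the recursion, let $o_1,o_2,o_3$ be the first positions of level $b$ in its three subwords $\mathsf w_{l-1}$. Put

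$$
X_{lb}=\frac1{n_l}\sum_{\text{copies of }\mathsf w_l}\big(2v_{o_2}\zeta_{o_2}-v_{o_1}\zeta_{o_1}-v_{o_3}\zeta_{o_3}\big).
$$

Since $|\zeta_o|\le T\nu$, we always have $|m_lm_b-X_{lb}|\le3T\nu^2$.

Suppose that all levels below $l$ are consistent. Then each subword $\mathsf w_{l-1}$ has signed sum zero. If $v^+$ and $v^-$ are the choices at $l^+$ and $l^-$ in a copy of $\mathsf w_l$, it follows that $\zeta_{o_2}-\zeta_{o_1}=v^+$ and $\zeta_{o_2}-\zeta_{o_3}=v^-$. The summand equals $m_b(v^++v^-)$, and so $X_{lb}=m_lm_b$.

Set $\eta_1=1$ and $\eta_{l+1}=\eta_l^2/(6k^2T^3\nu^2)$. These numbers have $O_k(\log\nu)$ bits. The quantities $m_l$, $q_l$ and $X_{lb}$ are sums of contributions of single nodes. We can therefore define labels such that

$$
\sum a=\sum_l\eta_lm_l,\qquad\sum d=-\sum_l\eta_l^2q_l-2\sum_{b<l}\eta_l\eta_bX_{lb}.
$$

Then

$$
\Big(\sum a\Big)^2+\sum d=-\sum_l\eta_l^2(q_l-m_l^2)+2\sum_{b<l}\eta_l\eta_b(m_lm_b-X_{lb}).
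$$

If all levels are consistent, this is zero. Otherwise let $l$ be the first inconsistent level. All the variances $q_{l'}-m_{l'}^2$ are nonnegative, and $q_l-m_l^2\ge1/T^2$. In the last sum, the terms whose larger level is at most $l$ vanish. The others contribute at most $3k^2T\nu^2\eta_{l+1}=\eta_l^2/(2T^2)$. The value is thus at most $-\gamma$, where $\gamma=\eta_k^2/(2T^2)$. □

## REFERENCES

[1] A. Agra, M.C. Santos, D. Nace, M. Poss, A dynamic programming approach for a class of robust optimization problems. *SIAM J. Optim.* **26** (2016) 1799–1823.

[2] D. Bienstock, G. Muñoz, LP formulations for polynomial optimization problems. *SIAM J. Optim.* **28** (2018) 1121–1150.

[3] D. Bienstock, N. Özbay, Computing robust basestock levels. *Discrete Optim.* **5** (2008) 389–414.

[4] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* **25** (1996) 1305–1317.

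[5] C. Carbonnel, M. Romero, S. Živný, The complexity of general-valued CSPs seen from the other side. arXiv:1710.03148.

[6] W.H. Cunningham, J. Geelen, On integer programming and the branch-width of the constraint matrix, in *Proc. IPCO* (2007) 158–166.

[7] R.G. Downey, M.R. Fellows, Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* **141** (1995) 109–131.

[8] Y. Faenza, G. Muñoz, S. Pokutta, New limits of treewidth-based tractability in optimization. arXiv:1807.02551.

[9] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs. arXiv:1811.05115.

[10] M. Grohe, The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* **54** (2007), Article 1.

[11] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer (1988).

[12] N. Halman, G. Nannicini, Fully polynomial time approximation schemes for robust multistage decision making. *INFORMS J. Comput.*, doi:10.1287/ijoc.2023.0126.

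[13] J. Jeong, S.H. Sæther, J.A. Telle, Maximum matching width: new characterizations and a fast algorithm for dominating set. *Discrete Appl. Math.* **248** (2018) 114–124.

[14] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.* **20** (1980) 223–228.

[15] M. Lemos, J. Oxley, A sharp bound on the size of a connected matroid. *Trans. Amer. Math. Soc.* **353** (2001) 4039–4056.

[16] D. Marx, On the optimality of planar and geometric approximation schemes, in *Proc. FOCS* (2007) 338–348.

[17] M. Minoux, On 2-stage robust LP with RHS uncertainty: complexity results and applications. *J. Global Optim.* **49** (2011) 521–537.

[18] M. Minoux, Two-stage robust optimization, state-space representable uncertainty and applications. *RAIRO Oper. Res.* **48** (2014) 455–475.

[19] K. Mulmuley, P. Shah, A lower bound for the shortest path problem. *J. Comput. System Sci.* **63** (2001) 253–267.

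[20] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer (2000).

[21] S. Oum, P. Seymour, Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* **96** (2006) 514–528.

[22] S. Oum, P. Seymour, Testing branch-width. *J. Combin. Theory Ser. B* **97** (2007) 385–393.

[23] J. Oxley, *Matroid Theory*, 2nd edn. Oxford University Press (2011).

[24] M. Poss, J. Kurtz, M. Goerigk, D. Henke, The complexity landscape of robust (integer) linear programming. arXiv:2608.21574.

[25] B.A. Reed, D.R. Wood, Polynomial treewidth forces a large grid-like-minor. *European J. Combin.* **33** (2012) 374–379.

[26] S. Sullivant, K. Talaska, J. Draisma, Trek separation for Gaussian graphical models. *Ann. Statist.* **38** (2010) 1665–1685.
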